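# A short proof of the classification theorem for bidirectional discrimination

Claude

*Autonomous unpublished manuscript*

## Summary

Bidirectional discrimination classifies by the sign of a product of two affine functions. Its main theorem, due to Huang, Liu and Marron, concerns two classes of two clusters each, with fixed sample size and growing dimension. The theorem gives the threshold at which the linear support vector machine fails, and shows that two hyperplanes succeed below that threshold if the clusters are far enough apart. We derive it from one lemma on the support vector machine, applied by substituting two explicit sets of weights into a linear system. The proof allows all growth rates of the cluster distances, and includes the clustering step and every iterate of the fitting algorithm. The same lemma gives the threshold for three clusters.

*Some key words*: Asymptotics; Classification; High-dimensional data; Lagrange multiplier; Support vector machine.

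## 1. Introduction

A single hyperplane can be a poor classifier when the classes are mixtures of subpopulations. Huang et al. (2012) proposed using two hyperplanes instead. Their main result, Theorem 1, compares the two approaches for four clusters as the dimension $d$ increases, and their Theorem 2 is a companion for three clusters.

Such results originate with Hall et al. (2005), who showed that high-dimensional samples are nearly regular simplices and deduced the threshold for the support vector machine with one cluster per class. The conditions for this representation were developed by Ahn et al. (2007), Jung & Marron (2009) and Qiao et al. (2010). Nakayama et al. (2017) obtained the threshold by expanding and maximizing the dual objective. For classes containing outliers, Nakayama (2026) reduced the limiting dual problem to a few variables, solved it, and then transferred its value, solution and intercept to the sample problem.

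The argument here needs no geometry of convex hulls, no limiting optimization problem and no estimate of the fitted intercept. The margin of a new point equals that of a training point from the same cluster, less that point's Lagrange multiplier times the noise variance. One inequality then shows that any bounded nonnegative solution of a certain linear system approximates the multipliers. Convergence of the Gram matrix is not required, so the cluster distances may diverge at different rates.

Several ingredients are known. Subtracting a point's own contribution from its margin is the idea behind the leave-one-out bound of Jaakkola & Haussler (1999). The linear system is that of the least squares support vector machine (Suykens & Vandewalle, 1999), written for the cluster means, and the inequality is the usual monotonicity argument for convex programs. The weights used for the linear classifier appear in Nakayama et al. (2017). They also noted that all training points become support vectors, a phenomenon studied in general by Hsu et al. (2021). Our contribution is to combine these ideas into a short proof for the bidirectional problem.

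The original proofs are in the supplement to Huang et al. (2012), which we have not been able to consult, so our comparison of methods is with the other work above. The printed theorem has one reversed class label and does not say how the algorithm is started. Both points are dealt with in § 3·1.

## 2. Bidirectional discrimination framework

### 2·1. Review

Let $x_1,\ldots,x_n\in\mathbb R^d$ have class labels $y_i=\pm1$. For any labels $t_i=\pm1$, not all equal, the support vector machine $f^t$ is an affine function $f(x)=w^{\mathrm T}x+\beta$ that minimizes

$$
\tfrac12\|w\|^2+C\sum_{i=1}^n\{1-t_if(x_i)\}_+ , \tag{1}
$$

where $s_+=\max(s,0)$ and $C>0$ is fixed (Cortes & Vapnik, 1995). The one-directional classifier is the sign of $f^y$.

### 2·2. Bidirectional discrimination

We treat the support vector version of the method, to which the thresholds in the theorem refer. It classifies by the sign of $f_1f_2$, where $f_j(x)=w_j^{\mathrm T}x+\beta_j$, and its objective is

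$$
J(f_1,f_2)=\tfrac12(\|w_1\|^2+\|w_2\|^2)+C\sum_{i=1}^n\{1-y_if_1(x_i)f_2(x_i)\}_+ . \tag{2}
$$

From a starting function $f_1$, the algorithm minimizes $J$ over $f_2$, then over $f_1$, and so on. An iterate is any pair obtained after one or more updates, with ties resolved arbitrarily.

### 2·3. Starting points

Huang et al. (2012) use three kinds of clustering start, each of the form $f^t$. They spell out the second and indicate the other two through examples, which we read as follows. Subclusters of a class are found by 2-means, that is, by minimizing the within-group sum of squares.

The cluster-1-1 start is $f^y$. A cluster-2-2 start separates one subcluster of each class from the other two subclusters; up to sign there are two such starts. A cluster-1-2 start separates one subcluster of one class from all the remaining points.

## 3. High-dimensional low-sample-size asymptotics

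### 3·1. Four clusters case

The positive class consists of clusters $+1$ and $+2$, and the negative class of clusters $-1$ and $-2$. A new point $x_0$ is drawn from any one of them, and all observations are independent. We say that an event holds with high probability if its probability tends to 1 as $d\to\infty$.

*Assumption* 1. In a cluster with covariance matrix $\Sigma$, a centred observation is $\varepsilon=\Sigma^{1/2}Z$. The entries of $Z$ are independent, with mean 0, variance 1 and uniformly bounded fourth moments.

*Assumption* 2. In each cluster $\mathrm{tr}(\Sigma^2)/(\mathrm{tr}\,\Sigma)^2\to0$, and $\mathrm{tr}(\Sigma)/d$ tends to $\sigma_+^2>0$ or $\sigma_-^2>0$ according to the class.

*Assumption* 3. Each positive cluster has $n_+/2$ training points and each negative cluster has $n_-/2$, with $n_\pm$ fixed. For orthonormal vectors $e_+,e_-,e_0$, the positive and negative cluster means are respectively

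$$
(\pm l_+e_++l_0e_0)/2,\qquad(\pm l_-e_--l_0e_0)/2,
$$

where $l_k/d^{\alpha_k}\to\mu_k>0$ and $\alpha_k\geq0$ for $k\in\{+,-,0\}$.

These restate the setting and Assumptions 1–6 of Huang et al. (2012), with the moment bound understood for the standardized entries, as in Jung & Marron (2009). Assumption 1 is used only to obtain $\|\varepsilon\|^2/d\to\sigma_\pm^2$ in probability. Any form of the moment condition that yields their simplex representation therefore serves equally well.

Write

$$
v_\pm=\sigma_\pm^2/n_\pm,\qquad L=\lim_{d\to\infty}\mu_0^2d^{2\alpha_0-1}\in[0,\infty].
$$

Their condition $\lim\mu_\pm d^{\alpha_\pm-1/2}>0$ says that $\min(\alpha_+,\alpha_-)\geq1/2$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $v_+>v_-$. Each conclusion below holds with high probability.*

(i) (a) *If $L>v_+-v_-$, then $f^y$ classifies $x_0$ correctly.* (b) *If $L<v_+-v_-$, then $f^y$ assigns $x_0$ to the negative class, whichever cluster it comes from.*

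(ii) *If $L>v_+-v_-$ or $\min(\alpha_+,\alpha_-)\geq1/2$, then every iterate of bidirectional discrimination classifies $x_0$ correctly. The start is cluster-1-1 if $L>v_+-v_-$. Otherwise it is cluster-2-2 if $\alpha_+=\alpha_-=1/2$, and in the remaining case it is cluster-1-2, splitting a class with the larger exponent.*

*Moreover, whenever $\min(\alpha_+,\alpha_-)\geq1/2$, the product of the two cluster-2-2 starts, signed to agree with the training labels, classifies $x_0$ correctly without any iteration.*

Thus a second hyperplane removes the need for any distance between the class means, once both within-class distances are of order at least $d^{1/2}$.

The printed version of (i)(b) names the positive class. Formula (A5) below shows that new points go to the class with the smaller value of $\sigma^2/n$, which is the negative one. This agrees with Corollary 1 of Nakayama et al. (2017).

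Part (ii) has to refer to a start. The next result, which is not needed for the theorem, shows that one can neither use a global minimizer nor choose among the three kinds of start by their objective values.

**Proposition 1.** *If the classes in the training sample are linearly separable, then $J$ has no minimizer. There are also parameters with $\alpha_+=\alpha_-=1/2$ for which, with high probability, the cluster-1-1 iterates have smaller $J$ than all cluster-2-2 and cluster-1-2 iterates, yet misclassify a new positive point.*

### 3·2. Three clusters case

Now let the negative class be a single cluster of size $n_-$, so that $l_-=0$, and keep the other assumptions.

**Theorem 2.** *Suppose that $v_+>v_-$. Theorem 1(i) and the cluster-1-1 case of Theorem 1(ii) remain true. If $\lim\mu_+^2d^{2\alpha_+-1}>8v_+$, then the product of the two cluster-1-2 starts that split the positive class, signed to agree with the training labels, classifies $x_0$ correctly with high probability.*

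The constant 8 is that of Huang et al. (2012). In this last case we make no claim about subsequent iterates.

## Appendix

### A·1. Two lemmas

Divide all observations by $d^{1/2}$. Up to a constant factor, this changes (1) and (2) only by replacing $C$ with $K=Cd\to\infty$. Put $a_\pm=l_\pm/(2d^{1/2})$ and $h=l_0/(2d^{1/2})$, so that $4h^2\to L$. Let $\omega_i=1$ on clusters $+1,-1$ and $\omega_i=-1$ on clusters $+2,-2$. The mean of $x_i$ is then

$$
m_i=\omega_ia_{y_i}e_{y_i}+y_ihe_0 .
$$

Write $\sigma_i=\sigma_{y_i}$, and let $z_i$ be the component of $x_i$ orthogonal to $e_+,e_-,e_0$. Each $z_i$ is exactly orthogonal to every mean, however large the means are. For vectors, $o_p$ and $O_p$ refer to the Euclidean norm.

The first lemma is the standard geometric representation, together with its consequence for clustering.

**Lemma A1.** *For $i,j=0,\ldots,n$,*

$$
x_i=m_i+z_i+o_p(1),\qquad x_i^{\mathrm T}z_j=z_i^{\mathrm T}z_j=\sigma_i^2\,1(i=j)+o_p(1). \tag{A1}
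$$

*In a class whose exponent is at least $1/2$, 2-means finds the true clusters with high probability.*

*Proof.* Assumption 2 gives $\mathrm{tr}(\Sigma_i^2)=o(d^2)$. For the unscaled errors, $i\neq j$ and any unit vector $e$,

$$
\mathrm{var}(\|\varepsilon_i\|^2)=O\{\mathrm{tr}(\Sigma_i^2)\},\qquad
E(\varepsilon_i^{\mathrm T}\varepsilon_j)^2=\mathrm{tr}(\Sigma_i\Sigma_j)=o(d^2),\qquad
E(e^{\mathrm T}\varepsilon_i)^2\leq\{\mathrm{tr}(\Sigma_i^2)\}^{1/2}=o(d).
$$

Chebyshev's inequality gives (A1).

For a partition of the positive class, say, into nonempty groups $S_1,S_2$, the 2-means criterion is $\sum_k|S_k|^{-1}\sum_{\{i,j\}\subset S_k}\|x_i-x_j\|^2$. Its coefficients sum to $(n_+-2)/2$ for every partition. By (A1), squared distances are $2\sigma_+^2+o_p(1)$ within a cluster, and exceed this by $\{2a_++o_p(1)\}^2+o_p(1)$ across clusters. As $a_+$ is bounded away from zero, the minimizer is with high probability the only partition that groups no two points from different clusters. ∎

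We use the Karush–Kuhn–Tucker conditions for the convex quadratic program (1); see Boyd & Vandenberghe (2004, § 5.5.3). With $r_i=t_if(x_i)$, they are

$$
w=\sum_i\lambda_it_ix_i,\quad\sum_i\lambda_it_i=0,\quad0\leq\lambda_i\leq K,\quad
r_i\geq1\ \text{ if }\lambda_i<K,\quad r_i\leq1\ \text{ if }\lambda_i>0. \tag{A2}
$$

A function $f$ is optimal if and only if (A2) holds for some $\lambda$, and that $\lambda$ then serves for every optimal $f$. Sums run over the training points.

**Lemma A2.** *Fix the labels $t$ and let $f=f^t$.*

(a) *With high probability, all $r_i\geq1$, with equality when $\lambda_i>0$, and $f$ is the unique solution for the penalty $K$ and for every larger penalty. If $x_0$ comes from the cluster of $x_i$, then*

$$
t_if(x_0)=r_i-\lambda_i\sigma_i^2+o_p(1). \tag{A3}
$$

(b) *Suppose that nonrandom numbers $\gamma_i\geq0$ and $b$ satisfy*

$$
\sum_i\gamma_it_i=0,\qquad t_i(u^{\mathrm T}m_i+b)+\gamma_i\sigma_i^2=1\quad(i=1,\ldots,n), \tag{A4}
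$$

*where $u=\sum_i\gamma_it_im_i$, and that $\gamma$ and $u$ are bounded as $d\to\infty$. Then $\lambda_i=\gamma_i+o_p(1)$.*

*Proof.* (a) Let $\Lambda=\sum_i\lambda_i$. By (A1) and (A2),

$$
t_iw^{\mathrm T}z_i=\lambda_i\sigma_i^2+o_p(1)\Lambda,\qquad w^{\mathrm T}z_0=o_p(1)\Lambda,\qquad\|w\|^2=\sum_i\lambda_ir_i\leq\Lambda .
$$

Summing the first relation over $i$ gives $\Lambda\leq O_p(1)\|w\|$, so by the third both $\Lambda$ and $w$ are $O_p(1)$. Hence with high probability every $\lambda_i<K$. This gives the assertion about $r_i$, and (A2) then stays true if $K$ is increased. Some $\lambda_i$ is positive, since a constant cannot separate the labels, so $\lambda$ determines both $w$ and $\beta$. Finally,

$$
f(x_0)-f(x_i)=w^{\mathrm T}(z_0-z_i)+o_p(1)=-t_i\lambda_i\sigma_i^2+o_p(1).
$$

(b) Put $g=u+\sum_i\gamma_it_iz_i=O_p(1)$. By (A1) and (A4),

$$
t_i(g^{\mathrm T}x_i+b)=1+o_p(1),\qquad w-g=\sum_i(\lambda_i-\gamma_i)t_ix_i+o_p(1).
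$$

Take the inner product of the second relation with $w-g$. The intercepts cancel because $\sum_i(\lambda_i-\gamma_i)t_i=0$, leaving

$$
\|w-g\|^2=\sum_i(\lambda_i-\gamma_i)(r_i-1)+o_p(1).
$$

With high probability the sum is nonpositive, since $\lambda_i(r_i-1)=0$ and $\gamma_i(r_i-1)\geq0$. Thus $w-g=o_p(1)$, and the inner product with $z_i$ gives $\lambda_i-\gamma_i=o_p(1)$. ∎

### A·2. Proof of Theorem 1

From here on, assertions about the sample hold with high probability.

*Part* (i). Take $t=y$ and $\Delta=4h^2+v_++v_-$. Substitution shows that (A4) holds with

$$
\gamma_i=\frac{2}{n_{y_i}\Delta},\qquad u=\frac{4h}{\Delta}e_0,\qquad b=\frac{v_--v_+}{\Delta},
$$

all of which are bounded. Lemma A2 gives

$$
y_0f^y(x_0)\geq1-\frac{2v_{y_0}}{\Delta}+o_p(1)=\frac{4h^2-y_0(v_+-v_-)}{\Delta}+o_p(1). \tag{A5}
$$

If $L>v_+-v_-$, the right-hand side has a positive limit for both classes, which proves (a). If $L<v_+-v_-$, each $\gamma_i$ has a positive limit. Then $\lambda_i>0$ and $r_i=1$, so (A5) is an equality. Its limit is negative for $y_0=1$ and positive for $y_0=-1$, which proves (b).

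*Part* (ii). We begin with the last assertion of the theorem. Let $\min(\alpha_+,\alpha_-)\geq1/2$. By Lemma A1, the cluster-2-2 starts are $f^\omega$ and $f^{y\omega}$, with labels $\omega_i$ and $y_i\omega_i$. For both, (A4) holds with the bounded choices

$$
\gamma_i=\frac{1}{n_{y_i}(a_{y_i}^2+v_{y_i})},\qquad
u=\frac{a_+e_+}{a_+^2+v_+}\pm\frac{a_-e_-}{a_-^2+v_-},\qquad b=0, \tag{A6}
$$

the upper sign being for $t=\omega$. Lemma A2 gives

$$
t_0f^t(x_0)\geq\frac{a_{y_0}^2}{a_{y_0}^2+v_{y_0}}+o_p(1),
$$

and the fraction has a positive limit. The two functions therefore have signs $\omega_0$ and $y_0\omega_0$ at $x_0$, so their product has sign $y_0$.

It remains to follow the algorithm from each start.

*Case* 1: $L>v_+-v_-$. Start from $f_1=f^y$, whose smallest training margin is 1. If $f_1=f^y/c$ with $c\geq1$, the terms of $J$ involving $f_2$ vanish exactly when $f_2$ is a constant $c'\geq c$. Given $f_2=c'$, the next update makes $c'f_1$ the solution of (1) with penalty $Kc'^2$, which is $f^y$ by Lemma A2(a). Every product $f_1f_2$ is thus a positive multiple of $f^y$, and part (i) applies.

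*Case* 2: $\alpha_+=\alpha_-=1/2$. The weights (A6) have positive limits, so $f^\omega(x_i)=\omega_i$ and $f^{y\omega}(x_i)=y_i\omega_i$ exactly. Holding either function fixed in (2) therefore gives the problem (1) that defines the other. The algorithm stays at the pair just shown to be correct.

*Case* 3: the remaining case. Here $h$ is bounded and the larger of $\alpha_\pm$ exceeds $1/2$. We shall not use $v_+>v_-$, so we may suppose that this exponent is $\alpha_+$ and that the start separates cluster $+1$ from the rest. Then $a=a_+\to\infty$, and the training sample has diameter $D=O_p(a)$.

On cluster $+1$, cluster $+2$ and the negative class, the functions

$$
\phi_1(x)=4e_+^{\mathrm T}x/a-2,\qquad\phi_2(x)=4e_+^{\mathrm T}x/a+2
$$

take the values $(2,-6,-2)$ and $(6,-2,2)$, up to $o_p(1)$. Comparison with $\phi_1$ shows that the start has $\|w_1\|\leq4/a$. Its margins are at least 1, so $J(f_1,\phi_2)\leq16/a^2$. Updates cannot increase $J$, and so every iterate satisfies

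$$
\|w_j\|\leq6/a,\qquad y_if_1(x_i)f_2(x_i)\geq1/2 .
$$

Since only one factor changes at a time, $f_j$ always has the signs of $\phi_j$ on the training sample. In particular it takes both signs there, so $|f_j(x_i)|\leq6D/a$. The bound on the product then gives $|f_j(x_i)|\geq a/(12D)$, which is bounded away from zero in probability. For $x_i$ in the cluster of $x_0$, however,

$$
|f_j(x_0)-f_j(x_i)|\leq6\|x_0-x_i\|/a=o_p(1).
$$

These bounds are the same for all iterates, so each product has the same sign at $x_0$ as at $x_i$, namely $y_0$. ∎

### A·3. Proof of Theorem 2

The lemmas, part (i) and Case 1 apply unchanged with $a_-=0$. For the last assertion, take $t_i=1$ on cluster $+1$ and $t_i=-1$ elsewhere. Let $G>0$ be the sum of the multipliers in cluster $+1$. The other multipliers also sum to $G$, so $\|w\|^2=2G$.

By (A1), $e_+^{\mathrm T}w\geq G\{a_+-o_p(1)\}$. The Cauchy–Schwarz inequality over the $n_+/2$ points of cluster $+1$ gives $\|\sum_i\lambda_it_iz_i\|^2\geq G^2\{2v_+-o_p(1)\}$. These two components of $w$ are orthogonal, so

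$$
G\leq\frac{2}{a_+^2+2v_+}+o_p(1).
$$

The multipliers in each cluster sum to at most $G$, and $v_-<2v_+$. Each cluster therefore contains a point with $\lambda_i\sigma_i^2\leq2v_+G$, and (A3) yields

$$
t_0f^t(x_0)\geq\frac{a_+^2-2v_+}{a_+^2+2v_+}+o_p(1).
$$

The fraction has a positive limit because $\lim4a_+^2>8v_+$. Thus $f^t(x_0)$ is positive if $x_0$ comes from cluster $+1$ and negative otherwise. The same argument applies to cluster $+2$, so minus the product of the two functions has sign $y_0$. ∎

### A·4. Proof of Proposition 1

If $f$ separates the classes with margins at least 1, then $J(f/c,c)\to0$ as $c\to\infty$. The value 0 is not attained, since it would require a constant to separate the classes.

For the second assertion, let all three exponents be $1/2$ and put $A_\pm=a_\pm^2+v_\pm$. Since $\|w\|^2=\sum_i\lambda_i$, the arguments of Cases 1 and 2 give $J\leq2/\Delta+o_p(1)$ for cluster-1-1 and $J=1/A_++1/A_-+o_p(1)$ for cluster-2-2.

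Consider the cluster-1-2 start that isolates cluster $+1$. Comparing the first update with the support vector machine that isolates cluster $+2$ shows that $J=O_p(1)$ throughout. Hence $y_if_1(x_i)f_2(x_i)\geq1-o_p(1)$, and the signs persist as in Case 3.

Put $S=(f_1+f_2)/2$ and $R=(f_2-f_1)/2$, so that $f_1f_2=S^2-R^2$ and $J\geq\|\nabla S\|^2+\|\nabla R\|^2$. Up to $o_p(1)$, we have $\omega_iS(x_i)\geq\{1+R(x_i)^2\}^{1/2}$ on the positive class and $R(x_i)\geq1$ on the negative class. To the same accuracy, the squared distance between the two positive cluster centroids is $4A_+$, and that between the class centroids is $\Delta$. If $\rho$ is the average of $R$ over the positive class, Jensen's inequality gives

$$
J+o_p(1)\geq\frac{1+\rho^2}{A_+}+\frac{(1-\rho)_+^2}{\Delta}\geq\frac1{A_+}+\frac1{A_++\Delta}.
$$

The other cluster-1-2 starts obey the same bound, with $A_-$ in place of $A_+$ when the negative class is split.

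Take $v_+=1{\cdot}1$, $v_-=1$, $\mu_0=0{\cdot}1$ and $\mu_\pm=0{\cdot}2$. Then $J$ is below $0{\cdot}95$ for cluster-1-1, above $1{\cdot}8$ for cluster-2-2 and above $1{\cdot}2$ for cluster-1-2. The cluster-1-1 products are positive multiples of $f^y$, and $L=0{\cdot}01<v_+-v_-$, so Theorem 1(i)(b) applies to them. ∎

## References

Ahn, J., Marron, J. S., Muller, K. M. & Chi, Y.-Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. *Biometrika* **94**, 760–6.

Boyd, S. & Vandenberghe, L. (2004). *Convex Optimization*. Cambridge: Cambridge University Press.

Cortes, C. & Vapnik, V. (1995). Support-vector networks. *Mach. Learn.* **20**, 273–97.

Hall, P., Marron, J. S. & Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc.* B **67**, 427–44.

Hsu, D., Muthukumar, V. & Xu, J. (2021). On the proliferation of support vectors in high dimensions. In *Proc. 24th Int. Conf. Artif. Intel. Statist.* arXiv:2009.10670.

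Huang, H., Liu, Y. & Marron, J. S. (2012). Bidirectional discrimination with application to data visualization. *Biometrika* **99**, 851–64.

Jaakkola, T. S. & Haussler, D. (1999). Probabilistic kernel regression models. In *Proc. 7th Int. Workshop Artif. Intel. Statist.*

Jung, S. & Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* **37**, 4104–30.

Nakayama, Y. (2026). Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

Nakayama, Y., Yata, K. & Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plan. Infer.* **191**, 88–100. arXiv:1702.08019.

Qiao, X., Zhang, H. H., Liu, Y., Todd, M. J. & Marron, J. S. (2010). Weighted distance weighted discrimination and its asymptotic properties. *J. Am. Statist. Assoc.* **105**, 401–14.

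Suykens, J. A. K. & Vandewalle, J. (1999). Least squares support vector machine classifiers. *Neural Proces. Lett.* **9**, 293–300.
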